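\documentclass{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{A Short Proof of the Joint Criterion for Reachability and
Observability under Nonuniform Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}

F\'uster-Sabater's determinant criterion for minimal linear SISO
systems with impulse inputs is proved directly from the definition of
minimality. The whole argument rests on the linear independence of the
impulse response and its first $n-1$ derivatives, where $n$ is the
order of the system. As in the original formulation, observability
refers to outputs sampled with the input intervals in reverse order. A
third-order example shows that this convention cannot be dropped.

\end{abstract}

\section{Introduction}

A minimal continuous-time realization is reachable and observable
\cite{Kalman}, \cite{Kailath}, but sampling may destroy either
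property. Arbitrary sampling instants were studied by Troch
\cite{Troch}, and later in \cite{Wang} and \cite{Absil}, among others.
For minimal single-input single-output (SISO) systems with impulse
inputs, F\'uster-Sabater \cite{Fuster} tests both properties by one
determinant, formed from samples of the characteristic modes. The
criterion also appears in earlier work with Guill\'en \cite{Guillen},
which specifies the instants at which the output is read.

The proofs in \cite{Fuster} and \cite{Guillen} pass to the Jordan form,
factor a determinant by Laplace expansion, and use canonical
realizations to show that the constant factors are nonzero. A more
economical route is the expansion $e^{At}=\sum_{k<n}\gamma_k(t)A^k$;
see \cite[Lemma 2.4 and Section 5]{DeLaSen}. To obtain the criterion in
that way, one establishes the expansion, shows that the $\gamma_k$ are
a basis for the span of the modes, and invokes Kalman's theorem that
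the controllability and observability matrices of a minimal realization
are nonsingular.

This note needs none of those steps. One vector, made of derivatives of
the impulse response, is written in three ways, and minimality forces
the three coefficient matrices to be invertible. Both properties follow
at once, and repeated eigenvalues need no attention. The ingredients
are classical: the vector is the state of the observability canonical
form after a unit impulse, and the independence of its components comes
from the usual companion-form construction \cite{Kailath},
\cite[Section 2]{Guillen}. The contribution is the observation that
they suffice for the entire criterion.

\section{A Direct Proof of the Joint Criterion}

\subsection{Model Description}

Let $A$, $b$, $c$ be real constant matrices of sizes $n\times n$,
$n\times 1$, $1\times n$. They define the system
\begin{equation}\label{eq:system}
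\dot X(t)=AX(t)+bu(t),\qquad y(t)=cX(t),\qquad X(0)=X_0,
\end{equation}
whose impulse response is $h(t)=ce^{At}b$. Throughout, $(A,b,c)$ is
\textit{minimal}: no real triple of smaller order has the same impulse
response. The zero response has order $0$.

As in \cite{Fuster} and \cite{Guillen}, the \textit{characteristic
modes} $\varphi_1,\ldots,\varphi_n$ are any fundamental system, real or
complex, of the constant-coefficient equation
\begin{equation}\label{eq:ode}
f^{(n)}+a_1f^{(n-1)}+\cdots+a_nf=0
\end{equation}
satisfied by $h$. Its coefficients are those of the characteristic
polynomial of $A$, although the proof uses only that $h$ is a solution.
We write $\varphi=(\varphi_1,\ldots,\varphi_n)'$, with a prime for
transposition.

\subsection{The Reachability and Observability Problems}

Fix sampling instants $0\le t_0<t_1<\cdots<t_n$ and put
\begin{equation}\label{eq:alpha}
\alpha_m=t_{n-1}-t_{n-1-m}\qquad(m=0,\ldots,n-1).
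\end{equation}
Square brackets indexed by $m$ denote the $n\times n$ matrix with the
indicated columns, rows or entries.

Impulses of weights $u_0,\ldots,u_{n-1}$ at $t_0,\ldots,t_{n-1}$ produce
\[
X(t_n)=e^{At_n}X_0+e^{A(t_n-t_{n-1})}
\sum_{m=0}^{n-1}e^{A\alpha_m}b\,u_{n-1-m}.
\]
The system is \textit{$n$-reachable} if the weights can give $X(t_n)$
any value. Since a matrix exponential is invertible, this means
\begin{equation}\label{eq:reach}
\det[\,e^{A\alpha_m}b\,]\neq0.
\end{equation}

The system is \textit{$n$-observable} if the zero-input outputs
$y(\alpha_m)=ce^{A\alpha_m}X_0$ determine $X_0$, that is, if
\begin{equation}\label{eq:obs}
\det[\,ce^{A\alpha_m}\,]\neq0.
\end{equation}
This is the dual property used in \cite{Fuster}. It is written out in
\cite[eqs.~(30) and (31)]{Guillen}.

Both determinants will be compared with the samples of
\[
H(t)=\bigl(h(t),\dot h(t),\ldots,h^{(n-1)}(t)\bigr)'.
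\]

\medskip
\textit{Lemma:} For a minimal realization there are invertible constant
$n\times n$ matrices $P$, $Q$, $R$ such that, for every real $t$,
\begin{equation}\label{eq:key}
H(t)=P\,e^{At}b=Q\,(ce^{At})'=R\,\varphi(t).
\end{equation}

\textit{Proof:} Differentiating $h$ gives
\[
h^{(k)}(t)=(cA^k)\,e^{At}b=(A^kb)'\,(ce^{At})',
\]
which supplies the rows of $P$ and $Q$. Each $h^{(k)}$ solves
(\ref{eq:ode}) because $h$ does, so it is a linear combination of the
modes. This supplies the rows of $R$.

Suppose that one of the three matrices is singular. A left null vector
of it gives, by (\ref{eq:key}), a nontrivial linear relation among
$h,\ldots,h^{(n-1)}$. Since $h$ is real, we may take the relation to be
real by passing to its real or imaginary part. Let $h^{(k)}$, with
$k<n$, be the highest derivative that occurs. It is a combination of
the lower ones, so $z=(h,\ldots,h^{(k-1)})'$ satisfies $\dot z=Fz$ for
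a real constant $k\times k$ matrix $F$. Hence
\[
h(t)=(1,0,\ldots,0)\,e^{Ft}z(0)
\]
has a realization of order $k<n$ (if $k=0$, then $h=0$). This
contradicts minimality. \hfill$\square$

\subsection{General Criterion}

The main result of \cite{Fuster} is obtained by sampling
(\ref{eq:key}).

\medskip
\textit{Theorem:} Let $(A,b,c)$ be a minimal SISO realization of order
$n$, and let the sampling instants be arbitrarily spaced. Then
$n$-reachability (\ref{eq:reach}) and $n$-observability (\ref{eq:obs})
are each equivalent to
\begin{equation}\label{eq:crit}
\det[\,\varphi_i(\alpha_m)\,]\neq0
\qquad(i=1,\ldots,n;\ m=0,\ldots,n-1).
\end{equation}
In particular, they hold jointly if and only if (\ref{eq:crit}) holds.

\textit{Proof:} Evaluate (\ref{eq:key}) at
$\alpha_0,\ldots,\alpha_{n-1}$, place the columns side by side, and take
determinants:
\[
\det P\,\det[\,e^{A\alpha_m}b\,]
=\det Q\,\det[\,ce^{A\alpha_m}\,]
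=\det R\,\det[\,\varphi_i(\alpha_m)\,].
\]
The factors $\det P$, $\det Q$ and $\det R$ are nonzero.
\hfill$\square$

\medskip
The matrices $P$ and $Q'$ are the continuous-time observability and
controllability matrices. Their nonsingularity has therefore been
proved along the way, with no appeal to Kalman's theorem.

The proof of the criterion is now complete, and the rest of the note
concerns its scope. The gaps between $\alpha_0,\ldots,\alpha_{n-1}$ are
those between $t_0,\ldots,t_{n-1}$ in reverse order. If the output is
instead read at the input instants, the relevant lags are
$\beta_m=t_m-t_0$, and the same identity gives the appropriate test.

\medskip
\textit{Corollary:} For a minimal SISO realization of order $n$, the
zero-input outputs $y(t_0),\ldots,y(t_{n-1})$ determine $X_0$ if and
only if
\begin{equation}\label{eq:forward}
\det[\,\varphi_i(\beta_m)\,]\neq0
\qquad(i=1,\ldots,n;\ m=0,\ldots,n-1).
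\end{equation}

\textit{Proof:} We have $[\,ce^{At_m}\,]=[\,ce^{A\beta_m}\,]e^{At_0}$,
and (\ref{eq:key}) gives
$\det Q\,\det[\,ce^{A\beta_m}\,]=\det R\,\det[\,\varphi_i(\beta_m)\,]$.
\hfill$\square$

\medskip
For uniform sampling, and also for $n\le2$, we have $\beta_m=\alpha_m$,
so (\ref{eq:crit}) and (\ref{eq:forward}) coincide.

A zero-order hold is handled by integrating (\ref{eq:key}). If $u=u_m$
on $[t_m,t_{m+1})$, the coefficient of $u_m$ in $X(t_n)$ is
\begin{equation}\label{eq:hold}
\int_{t_m}^{t_{m+1}}e^{A(t_n-s)}b\,ds
=P^{-1}R\int_{t_m}^{t_{m+1}}\varphi(t_n-s)\,ds.
\end{equation}
Reachability in $n$ steps is then equivalent to the linear independence
of the $n$ integrals on the right.

\section{Two Simple Examples on the Sampling Conventions}

Neither of the last two tests can be replaced by (\ref{eq:crit}) in
general.

\begin{description}
\item \textit{Case a: Output read at the input instants.} Put
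$\sigma=\frac12\ln2$ and $\omega=3\pi/4$, and take
\[
A=\begin{bmatrix}2\sigma&0&0\\0&\sigma&-\omega\\0&\omega&\sigma\end{bmatrix},
\qquad b=c'=\begin{bmatrix}1\\1\\0\end{bmatrix}.
\]
Then $h(t)=2^t+2^{t/2}\cos\omega t$. Its Laplace transform has three
distinct poles, so the realization is minimal. With
$\varphi(t)=(2^t,\,2^{t/2}\cos\omega t,\,2^{t/2}\sin\omega t)'$,
\[
[\,\varphi(0),\varphi(1),\varphi(2),\varphi(3)\,]
=\begin{bmatrix}1&2&4&8\\1&-1&0&2\\0&1&-2&2\end{bmatrix}.
\]
Choose $(t_0,t_1,t_2)=(0,1,3)$, so that
$(\alpha_0,\alpha_1,\alpha_2)=(0,2,3)$. The determinant in
(\ref{eq:crit}) is $-20$, and the system is $3$-reachable. However,
$\varphi(3)=4\varphi(0)+2\varphi(1)$, so (\ref{eq:forward}) fails.
Explicitly, $X_0=(1,-1,3)'$ gives $y(0)=y(1)=y(3)=0$. The theorem would
thus be false if observability referred to the input instants.

\item \textit{Case b: Input held between samples.} Take a minimal
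realization of $h(t)=\sin t$, with $\varphi(t)=(\cos t,\sin t)'$, and
choose $(t_0,t_1,t_2)=(0,\pi/2,5\pi/2)$. The determinant in
(\ref{eq:crit}) is $1$. But $[t_1,t_2]$ is a full period, so
(\ref{eq:hold}) vanishes for $m=1$, and the system with a hold is not
reachable in two steps. The remark after Lemma 1 of \cite{Fuster},
which carries the test over to held inputs, therefore requires the
integrated modes in place of the sampled ones.
\end{description}

\section{Conclusions}

For a minimal SISO realization, the vectors $e^{At}b$, $(ce^{At})'$ and
$\varphi(t)$ are images of the single vector $H(t)$ under constant
invertible matrices. The joint criterion is this fact evaluated at $n$
points. The same fact gives the tests that apply when the output is
read at the input instants or when the input is held between samples.

\end{document}
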